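\documentclass{siamltex}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{algorithm}{Algorithm}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\re}{\mathop{\rm Re}\nolimits}

\title{Oblique projections without spurious eigenvalues for generalized eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contour-integral eigensolvers such as FEAST project a matrix pencil onto a search subspace and keep the Ritz values inside a given curve. Some of these may be spurious. We ask whether the test subspace can be chosen, as the image of the search subspace under a fixed matrix, so that for every search subspace the projected pencil is regular and has no more eigenvalues inside the curve than the original pencil. We prove that this is possible for all regular pencils with no eigenvalue on the curve if and only if the curve is a circle. For any other Jordan curve and any $N$, there is a diagonal matrix with one eigenvalue inside for which every such projection, on some search subspace, either is singular or has more than $N$ Ritz values inside. We also determine the admissible curves when a nonempty set of interior eigenvalues is prescribed. For a circle we build the projection from the linear solves of two consecutive FEAST iterations, without adjoint solves. Suppose that the quadrature weights are positive and that the approximate spectral projector satisfies $\|\tQ-\tQ^2\|_2<1/4$. Then, in exact arithmetic, the projection has the above property, its Ritz subspace is quasi-optimal for every search subspace, and the number of Ritz values inside the circle never decreases during the iteration.
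\end{abstract}

\section{Introduction}
Let $A,B\in\C^{n\times n}$, and let $\Gamma\subset\C$ be a Jordan curve with interior $\Omega$. We wish to find the eigenvalues in $\Omega$ of
\begin{equation}\label{eq:gep}
Ax=\lambda Bx .
\end{equation}
We assume that the pencil $zB-A$ is regular and has no eigenvalue on $\Gamma$. We write $s$ for the number of its eigenvalues in $\Omega$, counted with algebraic multiplicity.

The Sakurai--Sugiura method \cite{SS03} and the FEAST algorithm \cite{Pol09,TP14} use a contour integral to generate a search subspace $\cU$ for this problem. Yin, Chan and Yeung \cite{YCY} observed that the Rayleigh--Ritz step of FEAST can produce a singular pencil when (\ref{eq:gep}) is not a definite Hermitian problem. They replaced it by an oblique projection with test subspace $B\cU$, which is exact when $\cU$ is the desired eigenspace. In practice $\dim\cU>s$, and the additional Ritz values may fall inside $\Gamma$. These are removed in \cite{YCY} by a residual threshold, and $s$ is taken to be the number of remaining values once that number stops changing. Other tests for spurious Ritz values are given in \cite{KPT16,JL26}, and a method for computing $s$ in \cite{Yin15}.

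Extra Ritz values can also spoil the wanted ones. When they come close to a desired eigenvalue, Ritz vectors need not converge even though $\cU$ does \cite{JS01}. Random test subspaces were used for FEAST in \cite{Yin16}. Shao \cite{Shao26} recently proved that a complex Gaussian test subspace recovers a simple eigenpair at the optimal rate with high probability. That result places a good approximation among the Ritz pairs, and leaves open how to select it.

For Hermitian matrices there are projections that never overcount. By Cauchy's interlacing theorem, the Rayleigh--Ritz procedure puts no more Ritz values than eigenvalues in a half-line. Harmonic Ritz values do the same for an interval that ends at the shift \cite{Bea98}. This suggests a question about the free choice in \cite{YCY}.
\begin{quote}
\emph{Is there a matrix $T$ such that, for every search subspace $\cU$, the projection with test subspace $T\cU$ is regular and has at most $s$ Ritz values inside $\Gamma$?}
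\end{quote}
We call such a $T$ \emph{pollution-free}. It may depend on $A$, $B$ and $\Gamma$, but not on $\cU$. Test subspaces of this form include those of Rayleigh--Ritz ($T=I$), of \cite{YCY} ($T=B$), and of harmonic Rayleigh--Ritz ($T=A-\sigma B$).

The answer depends on the shape of $\Gamma$. A pollution-free $T$ exists for every pencil if and only if $\Gamma$ is a circle. On an ellipse that is not a circle, or on a rectangle, no bound at all can be guaranteed for the number of Ritz values inside, even for diagonal matrices with $s=1$ (Corollary \ref{cor:circle}). More precisely, fix a nonempty set $\Lambda$ of interior eigenvalues. Every pencil with these interior eigenvalues has a pollution-free $T$ exactly when the closures of all maximal disks in $\Omega$ contain $\Lambda$ and a common point of $\Gamma$ (Theorem \ref{thm:main}).

For a circle we also show that the projection can be computed from quantities that FEAST already produces. Let $\tQ$ be the quadrature approximation of the spectral projector. For a rule with positive weights and $\|\tQ-\tQ^2\|_2<1/4$, our $T$ is pollution-free (Theorem \ref{thm:count}). The error of its Ritz subspace is at most a constant, independent of $\cU$, times the error of $\cU$ (Theorem \ref{thm:cea}). This bound is deterministic, allows multiple and defective eigenvalues, and assumes nothing about the projected pencil. The number of Ritz values inside is nondecreasing along the iteration and, for a starting matrix that is not deficient, reaches $s$ (Theorem \ref{thm:iter}).

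Several ingredients are known. The inertia theorem is classical \cite{OS62}, and test subspaces built from a Lyapunov solution are used to preserve stability in model reduction \cite{CLE12}. Given an exact solution of a Stein inequality, the existence of $T$ for a circle follows easily from these ideas. Integrals of products of resolvents solve such equations in the spectral dichotomy methods of Godunov and Malyshev \cite{God86,Mal93}. Multiplying a pencil from the left in order to confine spectral pollution goes back to Descloux \cite{Des81}. It was developed by B\"ogli and Marletta \cite{BM20}, who recover the approximate point spectrum by intersecting numerical ranges over all multipliers. We need a single multiplier for a whole region that contains eigenvalues. As far as we know, the characterization of the regions, the construction for a finite quadrature rule, and its convergence bounds are new.

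Section 2 gives the definitions and the inertia theorem. Section 3 treats circles, and Section 4 treats general curves. Section 5 contains examples that show the limits of the results.

We write $\|\cdot\|$ for the $2$-norm and $\re X=(X+X^*)/2$. The numbers of positive, negative and zero eigenvalues of a Hermitian matrix $J$ are $n_+(J)$, $n_-(J)$ and $n_0(J)$. For subspaces $\cK\ne\{0\}$ and $\cV$ we put
$$\vartheta(\cK,\cV)=\max\{{\rm dist}(x,\cV): x\in\cK,\ \|x\|=1\}.$$
Disks are open, and all arithmetic is exact.

\section{Oblique projection and inertia}
Let $\cK$ be the right deflating subspace of $zB-A$ for the eigenvalues in $\Omega$, and let $Q$ be the spectral projector onto $\cK$. Let the columns of $U\in\C^{n\times t}$ be a basis of $\cU$. The \emph{Ritz values} for the test matrix $T\in\C^{n\times n}$ are the eigenvalues of
\begin{equation}\label{eq:proj}
z\widetilde B-\widetilde A=(TU)^*(zB-A)U .
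\end{equation}

\begin{definition}\label{def:pf}
Let $c_T(\cU)$ be the number of zeros of $\det(z\widetilde B-\widetilde A)$ in $\Omega$, counted with multiplicity, and let $c_T(\cU)=\infty$ if this determinant vanishes identically. The matrix $T$ is pollution-free if $c_T(\cU)\le s$ for every subspace $\cU$.
\end{definition}

The value $\infty$ describes the breakdown in \cite[Example 3.1]{YCY}, where every complex number is a Ritz value. If $\cU\supseteq\cK$, the determinant vanishes at the $s$ desired eigenvalues, so a pollution-free $T$ gives these and nothing else in $\Omega$. For an arbitrary $\cU$, it turns $c_T(\cU)$ into a guaranteed lower bound for $s$. The usual choices do not have this property.

\vspace{2mm}\noindent
\textsc{Example 2.1}: Let $\Gamma$ be the unit circle and $B=I$. If $A$ is twice the cyclic shift, then $s=0$. The test matrix $T=B$ and the span of the first $n-1$ coordinate vectors give $n-1$ Ritz values equal to $0$. Next let $A^{-1}$ be a direct sum of blocks $\left[\begin{smallmatrix}1/2&3\\0&1/2\end{smallmatrix}\right]$, so that again $s=0$. Let $A\cU$ be spanned by the vectors $[1,1]^*$ of the individual blocks. Then $T=A$ gives $n/2$ harmonic Ritz values equal to $1/2$.
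\vspace{2mm}

We use the following form of the inertia theorem \cite{OS62}. We include the proof because the identity (\ref{eq:energy}) is needed later.

\begin{lemma}\label{lem:inertia}
Let $J,F\in\C^{t\times t}$ with $J=J^*$ and $\re F\succ0$. Then $\xi J-F$ is regular. It has $n_+(J)$ eigenvalues with $\re\xi>0$, $n_-(J)$ eigenvalues with $\re\xi<0$, and $n_0(J)$ infinite eigenvalues. The corresponding right deflating subspaces give $\C^t=\cY_+\oplus\cY_-\oplus\ker J$, and $J$ is positive definite on $\cY_+$ and negative definite on $\cY_-$.
\end{lemma}

\begin{proof}
For imaginary $\xi$, including $\xi=0$, we have $\re(F-\xi J)\succ0$, so $F-\xi J$ is nonsingular. The eigenvalues of $Z=F^{-1}J$ are the numbers $1/\xi$. If $Zy_1=0$ and $Zy_2=y_1$, then $y_1^*Fy_1=y_1^*Jy_2=0$, so $y_1=0$. Hence the generalized null space of $Z$ is $\ker J$, which gives the direct sum.

For $y_0\in\cY_\pm$, the function $y(\tau)=\exp(-\tau(Z|_{\cY_\pm})^{-1})y_0$ solves $J\dot y+Fy=0$ and decays exponentially as $\tau\to\pm\infty$. Since $\frac{d}{d\tau}y^*Jy=-2y^*(\re F)y$,
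\begin{equation}\label{eq:energy}
y_0^*Jy_0=2\int_0^{\pm\infty}y(\tau)^*(\re F)y(\tau)\,d\tau .
\end{equation}
This proves the definiteness, and so $\dim\cY_\pm\le n_\pm(J)$. Equality holds because the three dimensions add up to $t$.
\end{proof}

\section{A pollution-free projection for circles}\label{sec:circle}
After a shift and a scaling, we may take $\Gamma$ to be the unit circle. Consider any quadrature rule with nodes $z_1,\ldots,z_q\in\Gamma$ and weights $\omega_j>0$ that sum to $1$. The trapezoidal rule and the Gauss--Legendre rule of \cite{YCY} have this form. Put
\begin{equation}\label{eq:filter}
G_j=z_j(z_jB-A)^{-1},\quad R_j=G_jB,\quad \tQ=\sum_{j=1}^q\omega_jR_j,\quad \delta=\|\tQ-\tQ^2\|.
\end{equation}
For both rules $\tQ\to Q$, and hence $\delta\to0$, as $q\to\infty$.

By the Weierstrass canonical form \cite{G59}, the $R_j$ commute with each other and with $Q$. A finite eigenvalue $\lambda$ of (\ref{eq:gep}) gives the eigenvalue $\psi(\lambda)=\sum_j\omega_jz_j/(z_j-\lambda)$ of $\tQ$, and an infinite one gives $0$. As observed in \cite{Yin15},
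\begin{equation}\label{eq:half}
\re\psi(\lambda)=\frac12+\frac12\sum_{j=1}^q\omega_j\frac{1-|\lambda|^2}{|z_j-\lambda|^2}.
\end{equation}
Thus the eigenvalues of $\tQ$ have real part greater than $1/2$ on $\cK$, and less than $1/2$ on $\ker Q$.

\subsection{The test matrix}
Fix any $\zeta\in\Gamma$ and define
\begin{equation}\label{eq:T}
W=\tQ+\tQ^*-I,\qquad P=\sum_{j=1}^q\omega_jG_j^*WG_j,\qquad T=P(\zeta B-A).
\end{equation}
The next lemma shows that the finite sum $P$ satisfies a Stein equation exactly, whatever the quadrature error is.

\begin{lemma}\label{lem:stein}
The matrix $H=B^*PB-A^*PA$ satisfies
\begin{equation}\label{eq:stein}
H=\tQ^*\tQ+(I-\tQ)^*(I-\tQ)-2\re(\tQ-\tQ^2)\succeq\left(\tfrac12-2\delta\right)I .
\end{equation}
In particular $H\succ0$ if $\delta<1/4$. If $\tQ$ is normal, then $H\succ0$ for any value of $\delta$.
\end{lemma}

\begin{proof}
From $G_j(z_jB-A)=z_jI$ we get $G_jA=z_j(R_j-I)$. Since $|z_j|=1$,
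$$H=\sum_j\omega_j\left[R_j^*WR_j-(R_j-I)^*W(R_j-I)\right]=\tQ^*W+W\tQ-W.$$
Substituting the definition of $W$ gives the equality in (\ref{eq:stein}). The inequality follows from $\|\tQ x\|^2+\|x-\tQ x\|^2\ge\|x\|^2/2$. If $\tQ$ is normal, it commutes with $W$, so $H=W^2$. In that case $W$ is nonsingular by (\ref{eq:half}).
\end{proof}

Now put
$$J=(\zeta B-A)^*P(\zeta B-A),\qquad M=(\zeta B-A)^{-1}(\zeta B+A),\qquad F=JM.$$
Then $J$ is Hermitian, $F=T^*(\zeta B+A)$, and $\re F=H$. Moreover,
\begin{equation}\label{eq:cayley}
2\zeta\,T^*(zB-A)=(\zeta+z)J-(\zeta-z)F=(\zeta-z)(\xi J-F),\qquad \xi=\frac{\zeta+z}{\zeta-z}.
\end{equation}
The map $z\mapsto\xi$ sends $\Omega$ to the right half-plane and $\zeta$ to infinity.

\begin{theorem}\label{thm:count}
Let $T$ be given by {\rm(\ref{eq:T})}, and assume that $H\succ0$. For every $U$ of full column rank, the pencil {\rm(\ref{eq:proj})} is regular, and the following hold.
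\begin{enumerate}
\item[(a)] The number of Ritz values inside $\Gamma$ is $n_+(U^*JU)\le s$. Thus $T$ is pollution-free.
\item[(b)] The number outside $\Gamma$, including infinite ones, is $n_-(U^*JU)\le n-s$. The only possible Ritz value on $\Gamma$ is $\zeta$.
\item[(c)] If $\cU\subseteq\cV$, then $c_T(\cU)\le c_T(\cV)\le c_T(\cU)+\dim\cV-\dim\cU$.
\end{enumerate}
\end{theorem}

\begin{proof}
Regularity and the counts follow from (\ref{eq:cayley}) and Lemma \ref{lem:inertia}, applied to $U^*JU$ and $U^*FU$. Since $F$ is nonsingular, so is $T$. For $U=I$ the Ritz values are therefore the eigenvalues of (\ref{eq:gep}), whence $n_+(J)=s$ and $n_-(J)=n-s$. All the inequalities now follow from Cauchy's interlacing theorem for the Hermitian matrix $J$.
\end{proof}

\subsection{The accuracy of the Ritz subspace}
Let $\cK(\cU)=U\cY_+$, where $\cY_+$ is the right deflating subspace of (\ref{eq:proj}) for the Ritz values in $\Omega$. A Ritz value may come arbitrarily close to $\zeta$ from either side of $\Gamma$, so there is no uniform gap between the wanted and unwanted Ritz values. We use an energy estimate in place of a gap.

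\begin{theorem}\label{thm:cea}
Assume that $s\ge1$ and $H\succeq\eta I$ with $\eta>0$, and put $\kappa=\|J\|\|M\|/\eta$. Then every subspace $\cU$ satisfies
\begin{equation}\label{eq:cea}
\vartheta(\cK,\cK(\cU))\le3\kappa^{3/2}\,\vartheta(\cK,\cU).
\end{equation}
If the right-hand side is less than $1$, then $c_T(\cU)=s$.
\end{theorem}

\begin{proof}
Let $U$ and $X$ be orthonormal bases of $\cU$ and $\cK$. Then $MX=X\Theta$, where $\|\Theta\|\le\|M\|$ and the eigenvalues of $\Theta$ lie in the right half-plane. Write $X=V+E$ with $V=UU^*X$, so that $\|E\|=\epsilon:=\vartheta(\cK,\cU)$. The residual $D=MV-V\Theta=E\Theta-ME$ satisfies $\|D\|\le2\|M\|\epsilon$.

Let $\Pi$ be the orthogonal projector onto $\cK(\cU)^\perp$. Let $\sigma=\|\Pi V\|$, and let $a_0$ be a corresponding unit right singular vector. Put $a(\tau)=e^{-\tau\Theta}a_0$. The function $Xa(\tau)$ solves $J\dot x+Fx=0$, so (\ref{eq:energy}) gives
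\begin{equation}\label{eq:a}
\int_0^\infty\|a\|^2d\tau\le\frac{\|J\|}{2\eta}.
\end{equation}

Apply Lemma \ref{lem:inertia} to $U^*JU$ and $U^*FU$, and write $Va_0=U(y_++y_-+y_0)$ with $y_\pm\in\cY_\pm$ and $y_0\in\ker(U^*JU)$. Let $y(\tau)\in\cY_+$ be the decaying solution of $U^*JU\dot y+U^*FUy=0$ with $y(0)=y_+$. Then $d(\tau)=Va(\tau)-Uy(\tau)$ lies in $\cU$, and
$$U^*(J\dot d+Fd)=U^*JDa,\qquad d(0)^*Jd(0)=y_-^*U^*JUy_-\le0 .$$
Multiply the first relation by $d^*U$, take real parts, and integrate. This gives
$$-\tfrac12d(0)^*Jd(0)+\int_0^\infty d^*Hd\,d\tau=\re\int_0^\infty d^*JDa\,d\tau .$$
The first term is nonnegative. By the Cauchy--Schwarz inequality and (\ref{eq:a}),
\begin{equation}\label{eq:d}
\int_0^\infty\|d\|^2d\tau\le\frac{\|J\|^2\|D\|^2}{\eta^2}\cdot\frac{\|J\|}{2\eta}\le\frac{2\kappa^3\epsilon^2}{\|M\|}.
\end{equation}

On the other hand $\Pi Uy(\tau)=0$, so
$$\|d(\tau)\|\ge\|\Pi Va(\tau)\|\ge\sigma|a_0^*a(\tau)|\ge\sigma\left(2-e^{\tau\|M\|}\right).$$
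Since $\int_0^{\ln2}(2-e^u)^2du=4\ln2-5/2>1/4$, the left-hand side of (\ref{eq:d}) is at least $\sigma^2/(4\|M\|)$. Hence $\sigma^2\le8\kappa^3\epsilon^2$.

Finally, $\Pi X=\Pi V+E$, where the columns of $\Pi V$ lie in $\cU$ and those of $E$ lie in $\cU^\perp$. Also $\kappa\ge1$, because $\eta\le\|F\|$. Thus $\|\Pi X\|^2\le\sigma^2+\epsilon^2\le9\kappa^3\epsilon^2$, which is (\ref{eq:cea}). If $\|\Pi X\|<1$, then $\dim\cK(\cU)\ge s$, and Theorem \ref{thm:count} gives equality.
\end{proof}

For small $\epsilon$, the subspace $\cK(\cU)$ therefore has a basis $\widetilde X=X+O(\epsilon)$. In the variable $\xi$, the Ritz values inside $\Gamma$ are the eigenvalues of
$$(\widetilde X^*J\widetilde X)^{-1}\widetilde X^*F\widetilde X=\Theta+O(\epsilon).$$
Here $X^*JX\succ0$, and the implied constants do not depend on $\cU$ or on its dimension.

\subsection{The count along the iteration}
FEAST generates the subspaces $\cU_k={\rm span}\{\tQ^kY\}$ from a starting matrix $Y$. We denote the $s$th largest singular value by $\sigma_s$.

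\begin{theorem}\label{thm:iter}
Assume that $\delta<1/4$, and let $T$ be given by {\rm(\ref{eq:T})}.
\begin{enumerate}
\item[(a)] For every $Y$, we have $c_T(\cU_0)\le c_T(\cU_1)\le\cdots\le s$.
\item[(b)] Let ${\rm rank}(QY)=s\ge1$. Put $r=(1-\sqrt{1-4\delta})/2<1/2$, and define $\kappa$ with $\eta=1/2-2\delta$. Then for $k\ge1$,
$$\vartheta(\cK,\cK(\cU_k))\le3\kappa^{3/2}\,\frac{r^k}{(1-r)^k-r^k}\,\frac{\|Y\|}{\sigma_s(QY)},$$
and $c_T(\cU_k)=s$ as soon as this bound is less than $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a): For $x\in\C^n$, put $a=\tQ x$, $b=x-a$ and $e=(\tQ-\tQ^2)x$. Then $\|e\|\le(\|a\|+\|b\|)/4$. Since $W=\tQ^*\tQ-(I-\tQ)^*(I-\tQ)$, we have $x^*Wx=\|a\|^2-\|b\|^2$ and
$$a^*Wa=\|a-e\|^2-\|e\|^2\ge\|a\|^2-\tfrac12\|a\|(\|a\|+\|b\|).$$
Therefore $a^*Wa-\frac14x^*Wx\ge\frac14(\|a\|-\|b\|)^2\ge0$, that is, $\tQ^*W\tQ\succeq W/4$. Now
\begin{equation}\label{eq:L}
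J=\sum_j\omega_jL_j^*WL_j,\qquad L_j=G_j(\zeta B-A)=(\zeta-z_j)R_j+z_jI,
\end{equation}
and each $L_j$ commutes with $\tQ$. Hence $\tQ^*J\tQ\succeq J/4$. So $\tQ$ maps a subspace on which $J$ is positive definite injectively onto another such subspace. By Theorem \ref{thm:count}(a), the count cannot decrease.

(b): The function $\phi(x)=(1-\sqrt{1-4x})/2$ has nonnegative Taylor coefficients and satisfies $\phi-\phi^2=x$. Thus $E=\phi(\tQ-\tQ^2)$ commutes with $\tQ$ and $Q$, and
$$\|E\|\le r,\qquad(\tQ-E)(\tQ-I+E)=0.$$
By (\ref{eq:half}), the first factor is invertible on $\cK$ and the second is invertible on $\ker Q$. So $\tQ=I-E$ on $\cK$ and $\tQ=E$ on $\ker Q$. It follows that
$$\tQ^k=\Phi Q+E^k,\qquad\Phi=(I-E)^k-E^k,$$
where $\|\Phi v\|\ge((1-r)^k-r^k)\|v\|$ for all $v$. A unit vector $x\in\cK$ can therefore be written as $x=\Phi QYb$ with $\|b\|\le[((1-r)^k-r^k)\sigma_s(QY)]^{-1}$. Then $\|\tQ^kYb-x\|=\|E^kYb\|\le r^k\|Y\|\|b\|$. This bounds $\vartheta(\cK,\cU_k)$, and Theorem \ref{thm:cea} completes the proof.
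\end{proof}

For a random $Y$ with at least $s$ columns and i.i.d.\ continuous entries, the rank condition holds almost surely \cite[Lemma 3.1]{YCY}. Part (a) proves, for $c_T$, the kind of monotonicity on which the stopping criteria of \cite{YCY} rely. It does not say that two equal consecutive counts must equal $s$.

\subsection{The algorithm}
The matrices $P$ and $T$ are never formed. With $X_j=R_jU$ we have
$$G_j(zB-A)U=(z-z_j)X_j+z_jU,\qquad\tQ X_j=R_j(\tQ U).$$
Also $Z_1^*WZ_2=Z_1^*(\tQ Z_2-Z_2)+(\tQ Z_1)^*Z_2$ for any $Z_1$ and $Z_2$. Together with (\ref{eq:L}), these identities give the projected pencil as follows. A prime denotes multiplication by $\tQ$.

\begin{algorithm}\label{alg}
Input a basis $U\in\C^{n\times t}$, a quadrature rule on the unit circle, and $\zeta\in\Gamma$. The function ``{\sc Project}'' returns the pencil {\rm(\ref{eq:proj})} for the test matrix {\rm(\ref{eq:T})}.
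\end{algorithm}
\begin{tabbing}
x\=xxx\=xxx\=\kill
\>Function $[\widetilde A,\widetilde B]=\textsc{Project}(A,B,U,\{z_j,\omega_j\},\zeta)$\\
\>1.\>Solve $(z_jB-A)X_j=z_jBU$ for $j=1,\ldots,q$, and set $U'=\sum_j\omega_jX_j$.\\
\>2.\>Solve $(z_jB-A)X_j'=z_jBU'$ for $j=1,\ldots,q$.\\
\>3.\>Set $V_j=(\zeta-z_j)X_j+z_jU$ and $V_j'=(\zeta-z_j)X_j'+z_jU'$.\\
\>4.\>Set $C_j=V_j^*(X_j'-X_j)+(V_j')^*X_j$ and $D_j=V_j^*(U'-U)+(V_j')^*U$.\\
\>5.\>Set $\widetilde B=\sum_j\omega_jC_j$ and $\widetilde A=\sum_j\omega_jz_j(C_j-D_j)$.
\end{tabbing}

Steps 1 and 2 are the solves of two consecutive FEAST iterations. If $U'$ is orthonormalized between them, the $X_j'$ are recovered by multiplying with the triangular factor. Thus the projection onto $\cU_k$ is available once $\cU_{k+2}$ has been computed. Apart from this delay, the additional cost is $O(qnt^2)$ operations and $O(qnt)$ storage. No adjoint system is solved.

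The condition $\delta<1/4$ does not require $\|Q\|$ to be moderate. It is nevertheless a real restriction, and it fails, for example, when an eigenvalue is very close to a node.

\section{General curves}
A \emph{maximal disk} of $\Omega$ is a disk contained in $\Omega$ that is not properly contained in another such disk. By compactness, every disk in $\Omega$ lies in a maximal one. No smoothness of $\Gamma$ is assumed in the following theorem.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a Jordan curve, and let $\Lambda\subset\Omega$ be finite and nonempty. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every regular pencil that has no eigenvalue on $\Gamma$, and whose set of eigenvalues in $\Omega$ is $\Lambda$, has a pollution-free test matrix.
\item[(b)] There is an integer $N$ with the following property. Whenever a diagonal matrix $A$ has no eigenvalue on $\Gamma$, and its eigenvalues in $\Omega$ are the points of $\Lambda$, each simple, the pencil $zI-A$ has a test matrix $T$ with $c_T(\cU)\le N$ for all $\cU$.
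\item[(c)] There is a point $\zeta\in\Gamma$ such that the closure of every maximal disk of $\Omega$ contains $\Lambda\cup\{\zeta\}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:circle}
Every regular pencil with no eigenvalue on $\Gamma$ has a pollution-free test matrix if and only if $\Gamma$ is a circle. If $\Gamma$ is not a circle, there is $\mu\in\Omega$ with the following property. For every $N$ there is a diagonal matrix $A$, whose only eigenvalue in $\overline\Omega$ is the simple eigenvalue $\mu$, such that for the pencil $zI-A$,
$$\max_{\cU}c_T(\cU)>N\quad\mbox{for every }T.$$
If in addition $\Omega$ is convex, or $\Gamma$ is a regular $C^1$ curve, then every $\mu\in\Omega$ has this property.
\end{corollary}

\begin{proof}
For a circle, apply Theorem \ref{thm:count} with $q$ so large that $\delta<1/4$. Otherwise fix a maximal disk $D$. Since $\Omega$ is open and $\Omega\ne D$, there is $\mu\in\Omega\setminus\overline D$. Then (c) fails for $\Lambda=\{\mu\}$, and hence so does (b).

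In the convex and $C^1$ cases, all disks in $\Omega$ with a given $\zeta\in\Gamma$ on their boundary are tangent to one line at $\zeta$, on the same side. They are therefore nested. So (c) would force $\Omega$ to have a single maximal disk, and thus to be a disk.
\end{proof}

Clearly (a) implies (b), with $N=|\Lambda|$. For the other implications we restate (c). Let $\Omega_e$ be the exterior of $\Gamma$ in the Riemann sphere. It is connected, and its closure is the complement of $\Omega$. For $\zeta\in\Gamma$, put
$$w(z)=\frac1{z-\zeta},\qquad\Sigma=\C\setminus w(\Omega),\qquad h(\nu)=\sup_{v\in\Sigma}\re(\bar\nu v).$$
The open set $w(\Omega_e)$ is dense in $\Sigma$. Let $\cN$ be the set of $\nu$ with $|\nu|=1$ and $h(\nu)<\infty$. For $\nu\in\cN$, let $\cH_\nu=\{v:\re(\bar\nu v)>h(\nu)\}$.

\begin{lemma}\label{lem:geom}
Statement {\rm(c)} holds with the point $\zeta$ if and only if $\Sigma$ is convex and
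\begin{equation}\label{eq:sees}
\re(\bar\nu w(\mu))\ge h(\nu)\quad\mbox{for all }\mu\in\Lambda,\ \nu\in\cN.
\end{equation}
\end{lemma}

\begin{proof}
The map $w$ sends the disks in $\Omega$ bijectively to the disks and half-planes in $w(\Omega)$. The half-planes are the images of the disks with $\zeta$ on their boundary, and the maximal ones among them are the $\cH_\nu$. Each $\cH_\nu$ is the image of a maximal disk.

If (c) holds, then $w(\Omega)$ is the union of the $\cH_\nu$, so $\Sigma$ is convex. Also $w(\Lambda)\subset\overline{\cH_\nu}$, which is (\ref{eq:sees}). Conversely, if $\Sigma$ is convex, the separation theorem places every disk or half-plane of $w(\Omega)$ in some $\cH_\nu$. The $\cH_\nu$ are then the images of all the maximal disks, and (\ref{eq:sees}) gives (c).
\end{proof}

\subsection{Sufficiency: (c) implies (a)}
The eigenvalues of $(A-\zeta B)^{-1}B$ are the images under $w$ of those of (\ref{eq:gep}). Choose $d>0$ such that the disks of radius $2d$ about the eigenvalues in $w(\Omega_e)$ lie in $\Sigma$. Let
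$$M_0=S^{-1}(A-\zeta B)^{-1}BS$$
be a Jordan form, with the $s$ eigenvalues in $w(\Lambda)$ first, and with the superdiagonal scaled to have norm less than $d$. Put $J_0={\rm diag}(I_s,-I_{n-s})$ and
$$F_\nu=J_0\left(\bar\nu M_0-(h(\nu)-d)I\right),\qquad\nu\in\cN.$$
By (\ref{eq:sees}) and the choice of $d$, the diagonal entries of $F_\nu$ have real part at least $d$. Hence $\re F_\nu\succ0$ for every $\nu\in\cN$.

Define $T^*=S^{-*}J_0S^{-1}(A-\zeta B)^{-1}$. With $V=S^{-1}U$,
$$(TU)^*(zB-A)U=(\zeta-z)\,V^*J_0(w(z)I-M_0)V .$$
Fix $\nu_0\in\cN$. By Lemma \ref{lem:inertia}, applied to $V^*J_0V$ and $V^*F_{\nu_0}V$, the pencil $V^*J_0(vI-M_0)V$ is regular. It has $n_+(V^*J_0V)\le s$ eigenvalues $v$ in the half-plane
\begin{equation}\label{eq:fixedhalf}
\re(\bar\nu_0v)>h(\nu_0)-d.
\end{equation}
Let $v$ be any finite eigenvalue of this pencil, with eigenvector $y$, and put $x=Vy$. Then $x^*J_0M_0x=v\,x^*J_0x$, so
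$$0<\re(x^*F_\nu x)=\left(\re(\bar\nu v)-h(\nu)+d\right)x^*J_0x\quad\mbox{for all }\nu\in\cN .$$
The sign of the first factor on the right is therefore independent of $\nu$. If $v\in w(\Omega)$, then $v\in\cH_\nu$ for some $\nu$, and this sign is positive. Hence $v$ satisfies (\ref{eq:fixedhalf}), and $c_T(\cU)\le s$. \endproof

\subsection{Necessity: (b) implies (c)}
We first remove the unknown matrix $T$ from the problem. Regard the polynomials $f(z)=az+b$ as a real vector space of dimension $4$, and write $f'=a$. A nonzero $f$ has one zero on the Riemann sphere, which is $\infty$ if $a=0$. This zero depends continuously on $f$. Throughout this subsection we assume (b) and put $m=N+1$.

\begin{lemma}\label{lem:cone}
There are a closed convex cone $\cC$ of such polynomials, and nonzero polynomials $g_\mu$ of degree one with $g_\mu(\mu)=0$ for $\mu\in\Lambda$, with the following properties.
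\begin{enumerate}
\item[(i)] The set of zeros of the nonzero elements of $\cC$ is $\overline{\Omega_e}$.
\item[(ii)] For $f_1,\ldots,f_m\in\cC$, $\mu\in\Lambda$ and $\epsilon\ge0$, the polynomial
\begin{equation}\label{eq:p}
p=\prod_{l=1}^mf_l+\epsilon g_\mu\sum_{l=1}^m\prod_{j\ne l}f_j
\end{equation}
either vanishes identically or has fewer than $m$ zeros in $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_1,\lambda_2,\ldots$ be distinct finite points that are dense in $\Omega_e$. Let $A_k$ be the diagonal matrix that has the simple eigenvalues $\mu\in\Lambda$, with eigenvectors $e_\mu$, and the eigenvalues $\lambda_1,\ldots,\lambda_k$, each of multiplicity $2(|\Lambda|+k^2m)$. Let $T_k$ be given by (b), and write $[x,y]=(T_kx)^*y$. If $x$ is an eigenvector for $\lambda$, the projected pencil on ${\rm span}\{x\}$ is $[x,x](z-\lambda)$. It is regular, so $[x,x]\ne0$.

For each $i\le k$ choose $km$ eigenvectors for $\lambda_i$, one after another. Require each new vector $x$ to satisfy $[x,y]=[y,x]=0$ whenever $y$ is an $e_\mu$ or has been chosen before. This is possible because each $y$ imposes at most two linear conditions. Scale these vectors and the $e_\mu$ so that $|[x,x]|=1$. For each $i$, at least $m$ of the $km$ numbers $[x,x]$ lie in one arc of length $2\pi/k$. Call $m$ such vectors $x_{i1},\ldots,x_{im}$. They depend on $k$.

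By a diagonal argument, there is a subsequence of $k$ along which
$$[x_{il},x_{il}]\to t_i\quad(i\ge1,\ 1\le l\le m),\qquad[e_\mu,e_\mu]\to t_\mu\quad(\mu\in\Lambda),$$
with $|t_i|=|t_\mu|=1$. Put $\ell_i=t_i(z-\lambda_i)$ and $g_\mu=t_\mu(z-\mu)$. Let $\cC$ be the closed convex cone generated by the $\ell_i$.

Suppose that (ii) fails, so that $p\not\equiv0$ has at least $m$ zeros in $\Omega$. By Hurwitz's theorem this persists under small perturbations. We may therefore assume that $f_l=\sum_i\alpha_{il}\ell_i$ are finite sums with $\alpha_{il}\ge0$. For large $k$, let $U_k$ have the columns
$$u_l=\sqrt\epsilon\,e_\mu+\sum_i\sqrt{\alpha_{il}}\,x_{il},\qquad l=1,\ldots,m.$$
Let ${\bf 1}$ be the vector of ones. The orthogonality relations give, along the subsequence,
$$(T_kU_k)^*(zI-A_k)U_k\longrightarrow{\rm diag}(f_1,\ldots,f_m)+\epsilon g_\mu{\bf 1}{\bf 1}^*.$$
The determinant of the limit is $p$. So for large $k$ the matrix $U_k$ has full column rank, and the projected pencil has at least $m$ eigenvalues in $\Omega$. This contradicts (b) and proves (ii).

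Taking $\epsilon=0$ and $f_1=\cdots=f_m$ shows that no nonzero element of $\cC$ vanishes in $\Omega$. Every point of $\overline{\Omega_e}$ is a limit of points $\lambda_i$, and so is the zero of a limit of normalized $\ell_i$. This proves (i).
\end{proof}

If $f\ne0$ vanishes at $z_0\in\Gamma$, then the zero of $f+\epsilon g$ leaves $z_0$ with velocity $-g(z_0)/f'$ at $\epsilon=0$. Call $z_0$ \emph{exceptional} if there are a disk $D\subset\Omega$ with $z_0\in\partial D$, a nonzero $f\in\cC$ with $f(z_0)=0$, and $\mu\in\Lambda$, such that $-g_\mu(z_0)/f'$ points strictly into $D$.

\begin{lemma}\label{lem:exc}
There are only finitely many exceptional points. For every $z_0\in\Gamma$ there is $\gamma\in\C$ with $|\gamma|=1$ such that
\begin{equation}\label{eq:gamma}
\re(\gamma g(z_0))\ge0\quad\mbox{for all }g\in\cC\cup\{g_\mu:\mu\in\Lambda\}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $m$ distinct points $z_1,\ldots,z_m$ are exceptional with the same $\mu$, with polynomials $f_l$ and disks $D_l$. At $\epsilon=0$, the polynomial (\ref{eq:p}) has a simple zero at each $z_l$. This zero moves with velocity $-g_\mu(z_l)/f_l'$, so it lies in $D_l$ for small $\epsilon>0$. Then $p$ has $m$ zeros in $\Omega$, contrary to Lemma \ref{lem:cone}(ii). Hence there are at most $N|\Lambda|$ exceptional points.

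The points of $\Gamma$ that lie on the boundary of a disk $D\subset\Omega$ are dense in $\Gamma$, since they include the nearest points of $\Gamma$ to the points of $\Omega$. The nonexceptional ones are still dense. Let $z_0$ be one of them, let $\beta$ be the inward normal of $D$ at $z_0$, and take a nonzero $f\in\cC$ with $f(z_0)=0$.

For $g\in\cC$ and small $\epsilon>0$, the polynomial $f+\epsilon g\in\cC$ has no zero in $D$. Therefore $\re(\bar\beta g(z_0)/f')\ge0$. The same holds for $g=g_\mu$, because $z_0$ is not exceptional. So (\ref{eq:gamma}) holds with $\gamma$ a positive multiple of $\bar\beta/f'$. By density and the compactness of the unit circle, it holds at every point of $\Gamma$.
\end{proof}

We now complete the proof in three steps.

\emph{Step 1: the point $\zeta$.} The zeros of the nonzero elements of a real subspace of dimension at most $2$ lie on a circle of the Riemann sphere. By Lemma \ref{lem:cone}(i), the real span of $\cC$ therefore has dimension at least $3$. The relative interior of $\cC$ is dense in $\cC$, so it contains some $f_*\ne0$ whose zero lies in $\Omega_e$.

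Fix $\mu\in\Lambda$. The M\"obius transformation $g_\mu/f_*$ maps $\Omega$ onto a bounded open set that contains $0$. The boundary of this set meets the negative real axis. Hence there is $\zeta_\mu\in\Gamma$ with $g_\mu(\zeta_\mu)/f_*(\zeta_\mu)<0$. Apply (\ref{eq:gamma}) at $\zeta_\mu$ to both $f_*$ and $g_\mu$. It follows that $\re(\gamma f_*(\zeta_\mu))=0$.

The functional $f\mapsto\re(\gamma f(\zeta_\mu))$ is nonnegative on $\cC$ and vanishes at a relative interior point. It thus vanishes on all of $\cC$. Comparing dimensions, the real span of $\cC$ equals
$$\{f:f(\zeta_\mu)/f_*(\zeta_\mu)\in\mathbb R\}.$$
The largest complex subspace of this space is $\{f:f(\zeta_\mu)=0\}$. So $\zeta=\zeta_\mu$ does not depend on $\mu$.

Dividing $\cC$ and all $g_\mu$ by $f_*(\zeta)$ affects neither Lemma \ref{lem:cone} nor the exceptional points. We may therefore assume that
\begin{equation}\label{eq:real}
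f(\zeta)\in\mathbb R\quad(f\in\cC),\qquad f_*(\zeta)=1,\qquad g_\mu(\zeta)<0\quad(\mu\in\Lambda).
\end{equation}

\emph{Step 2: $\Sigma$ is convex.} Identify $f$ with $f(z)/(z-\zeta)=f(\zeta)v+f'$, a polynomial in $v=w(z)$. Put
$$\Sigma_\pm=\{v_1\in\C:\pm(v-v_1)\in\cC\}.$$
These sets are closed and convex. By Lemma \ref{lem:cone}(i) and (\ref{eq:real}), their union is $\Sigma$.

Suppose that some $v_0\in w(\Omega_e)$ lies in both. Then $\cC$ contains all real multiples of $v-v_0$. For $v_1\in\Sigma_\pm$ and $\alpha>0$, it then contains
$$\pm\left[(v-v_1)+(\alpha-1)(v-v_0)\right],$$
whose zero is $v_0+(v_1-v_0)/\alpha$. So $\Sigma$ is invariant under dilations about its interior point $v_0$. This gives $\Sigma=\C$, which is false.

The connected set $w(\Omega_e)$ is thus covered by two closed sets that are disjoint on it. It meets $\Sigma_+$ at the zero of $f_*$. Hence $w(\Omega_e)\subset\Sigma_+$, and taking closures gives $\Sigma=\Sigma_+$.

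\emph{Step 3: the inequality {\rm(\ref{eq:sees})}.} Suppose that $\re(\bar\nu v_\mu)<h(\nu)$ for some $\nu\in\cN$ and some $v_\mu=w(\mu)$, $\mu\in\Lambda$. Then the points $v_1\in w(\Omega_e)$ with $\re(\bar\nu v_1)>\re(\bar\nu v_\mu)$ form a nonempty open set. The ray from $v_\mu$ through such a point $v_1$ eventually enters $\cH_\nu$, so it has a last point $v_0$ in $\Sigma$. This point lies in $\partial\Sigma=w(\Gamma\setminus\{\zeta\})$.

Since $\Sigma$ is convex, there is an open half-plane $\cH\subset w(\Omega)$ with $v_0\in\partial\cH$. The point $v_1$ is interior to $\Sigma$ and lies between $v_\mu$ and $v_0$. Therefore $v_0-v_\mu$ points strictly into $\cH$.

By Step 2, $f=v-v_0$ belongs to $\cC$. By (\ref{eq:real}), $g_\mu=-\alpha(v-v_\mu)$ with $\alpha>0$. The zero of $f+\epsilon g_\mu$ is
$$v_0+\frac{\epsilon\alpha}{1-\epsilon\alpha}(v_0-v_\mu),$$
and its velocity points strictly into $\cH$. The map $w$ is conformal, and $w^{-1}(\cH)$ is a disk in $\Omega$. So $w^{-1}(v_0)$ is exceptional. There are infinitely many such rays, and they give different points $v_0$. This contradicts Lemma \ref{lem:exc}.

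Steps 2 and 3, together with Lemma \ref{lem:geom}, prove (c). \endproof

The matrices $A_k$ in this proof have multiple eigenvalues outside $\Gamma$. The compactness argument gives no bound on the order of the matrix needed for a given $N$.

\section{Examples}
The following examples are computed by hand. We report no floating-point experiments.

\vspace{2mm}\noindent
\textsc{Example 5.1} (The example of \cite{YCY}): For the pencil in \cite[Example 3.1]{YCY}, on which Rayleigh--Ritz breaks down, $B^{-1}A={\rm diag}(0.2,0.5,2,5)$. Hence $\tQ$ is diagonal. By Lemma \ref{lem:stein}, Theorems \ref{thm:count} and \ref{thm:cea} apply with every positive quadrature rule, even with $q=1$. The same is true whenever $B^{-1}A$ is normal.

\vspace{2mm}\noindent
\textsc{Example 5.2} (The constant $1/4$): Take $q=1$, $z_1=\zeta=1$, and
$$Z=\begin{bmatrix}-\epsilon&1\\0&-\epsilon\end{bmatrix},\qquad A=\tfrac12(Z-I),\qquad B=\tfrac12(Z+I),\qquad0<\epsilon<1.$$
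The only eigenvalue is $-(1+\epsilon)/(1-\epsilon)$, so $s=0$. Here $\tQ=B$ and $T=\re Z$, and $\delta=\|I-Z^2\|/4\to1/4$ as $\epsilon\to0$. The Ritz value for $U=[1,1]^*$ tends to $-1/3$, which is inside $\Gamma$. So no constant larger than $1/4$ makes (\ref{eq:T}) pollution-free for all positive rules.

\vspace{2mm}\noindent
\textsc{Example 5.3} (Two disks): Let $\Omega=D_1\cup D_2$, where the boundary circles cross, and let $\zeta$ be a crossing point. Then $\Sigma$ is a convex sector. The intersection of the half-planes $\overline{\cH_\nu}$ is the opposite sector. By Theorem \ref{thm:main}, every pencil whose interior eigenvalues lie in $D_1\cap D_2$ has a pollution-free test matrix. If $\mu\in D_1\setminus\overline{D_2}$, then (c) fails for $\Lambda=\{\mu\}$, and no bound on the count can be guaranteed.

\vspace{2mm}\noindent
\textsc{Example 5.4} (Converged search subspaces): Let $\Omega$ be convex. Write the Weierstrass form as $S_1(zB-A)S$, with the blocks for $\Omega$ first and the superdiagonals scaled to be small. Let $D$ be the diagonal matrix that equals $1$ on the interior blocks and $-1$ on the infinite ones. On a block with finite eigenvalue $\lambda\notin\overline\Omega$, let it equal a number $t_\lambda$ with $\re(t_\lambda(z-\lambda))>0$ on $\overline\Omega$.

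Take $T^*=S^{-*}DS_1$. If $\cU\supseteq\cK$, we may assume $S^{-1}U={\rm diag}(I_s,V)$. The projected pencil is then block diagonal, and its second block has positive definite Hermitian part on $\overline\Omega$. Hence $c_T(\cU)=s$. Thus $\Lambda\ne\emptyset$ is needed in Theorem \ref{thm:main}. For convex regions, the obstruction in Corollary \ref{cor:circle} comes from the requirement that the count be reliable before the search subspace has converged.

\section{Conclusions}
Among Jordan curves, only circles admit a pollution-free oblique projection for every regular pencil without eigenvalues on the curve. This gives a reason, beyond convenience, for the suggestion in \cite{YCY} to enclose an irregular region in a circle. On a circle, with positive weights and $\|\tQ-\tQ^2\|<1/4$, such a projection can be computed from the FEAST solves. It is quasi-optimal, and its count is a nondecreasing lower bound for $s$.

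Our negative result concerns test subspaces of the form $T\cU$. It does not cover nonlinear rules for choosing the test subspace, or tests applied to the Ritz pairs afterwards. It remains open whether the result holds for matrices with simple eigenvalues only, and how Algorithm \ref{alg} behaves in floating-point arithmetic.

\end{document}
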